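# Mixed Graphical Models beyond Normalizability via Gaussian Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed graphical model prescribes a generalized linear model for each variable given the others. For many natural choices, including any edge between a Gaussian and a Poisson variable, no joint distribution has these conditionals. We study how closely they can be attained, for pairwise models over *arbitrary* one-parameter exponential families. Suppose the interaction matrix is bounded above by a positive diagonal matrix $D$. We show that, for suitable intercepts, a truncated Markov random field matches the conditional at every node $r$ up to an average total variation error of $5e^{-H_r(D_r)}$. Here $H_r$ is an explicit function of that node's family alone. The bound is non-asymptotic and does not involve the dimension, the degrees, or the signs of the interactions. Conversely, for every family, one Gaussian neighbor with squared interaction $(1+\delta)D_r$ forces an error of $e^{-H_r(D_r)-O(1/\delta)}$, provided the linear predictor stays near its reference value. For large convolution powers of fixed families, the interaction matrices attainable with vanishing error and bounded standardized second moments are exactly those of Gaussian graphical models.

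## 1 Introduction

Networks over counts, continuous measurements and binary indicators are commonly estimated by regressing each variable on the rest. Building on Besag (1974), Yang et al. (2014a) identified the joint density behind these regressions when each node has its own exponential family. They also showed that it often cannot be normalized. Two Poisson variables may interact only negatively, and a Poisson and a Gaussian variable may not interact at all. Two unbounded variables with tails $e^{-|y|^\alpha}$ and $e^{-|z|^\beta}$, at least one of them two-sided, may interact only if $(\alpha-1)(\beta-1)\ge1$. Chen et al. (2015) list further restrictions. Many of the edges between types that motivated these models are thus excluded.

Existing remedies change the model. One may Winsorize or truncate the counts (Kaiser and Cressie, 1997; Yang et al., 2013), alter the sufficient statistics (Inouye et al., 2016; Zhuang et al., 2016), or direct the offending edges (Yang et al., 2014b). Inouye et al. (2017) review the count case. Truncation stays closest to the original regressions, but it poses a dilemma. A low truncation level distorts the conditionals, while a high level lets the mass move to the boundary. Yang et al. (2014a) met this difficulty in their simulations of a truncated Poisson–Gaussian model.

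In this paper, we ask two questions. (1) How closely can a joint distribution on many variables of arbitrary types satisfy the prescribed regressions? (2) Which interaction matrices are possible if a negligible error is allowed? We show that the worst-case answer to the first question is governed by one number per node, computed from the moment generating function of its family. For large convolution powers, the answer to the second is positive definiteness, as in the Gaussian case.

Three other lines of work are related to ours. First, near-compatibility of conditionals has been studied for finite tables (Arnold et al., 2001), and Gibbs samplers with improper targets by Hobert and Casella (1998). Second, Jayakumar et al. (2024) show that restricting a finite-state model to a set of small conductance nearly preserves its conditionals. Our error is of the same kind, and the difficulty is to bound it when there are arbitrarily many unbounded variables. To our knowledge, no published result does so. Third, our main tool comes from the Gaussian domination inequality of Fröhlich et al. (1976). A standard proof of that inequality maximizes a shifted partition function and uses lattice reflections to locate the maximizer (see Biskup, 2009). A general graph has no reflections, so we instead let the maximizer *define* the intercepts.

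Our contributions are: (1) a dimension-free error bound for all pairwise mixed models, with suitably chosen intercepts; (2) a lower bound for every family, showing that a single Gaussian neighbor is essentially the worst case; and (3) the effective parameter space for large convolution powers. In the last setting, if the spectrum of the interaction matrix is also bounded below, we obtain exactly prescribed means, a spectral gap for the Gibbs sampler, and approximate uniqueness.

## 2 Approximate Mixed Graphical Models

Suppose each of $p$ variables is assigned an exponential family with a scalar sufficient statistic. For node $r$, fix a *reference member* of its family with finite mean. Let $x_r$ be the sufficient statistic, centered under this member and scaled in any convenient way, and let $\mu_r$ be its law. The law of a variable given its sufficient statistic is the same throughout the family, so we work with $x=(x_1,\dots,x_p)$. Define

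$$\psi_r(v)=\log\int e^{vy}\mu_r(dy),\qquad I_r(y)=\sup_v\{vy-\psi_r(v)\}.$$

Since $\mu_r$ is centered, $\psi_r\ge0$. The members of the family are $\mu_{r,v}(dy)=e^{vy-\psi_r(v)}\mu_r(dy)$. If $\psi_r(v)=\infty$, we let $\mu_{r,v}$ be a point mass at an extra state outside $\mathbb R$, so that an invalid parameter counts as a complete error.

A pairwise specification consists of intercepts $\tau\in\mathbb R^p$ and a symmetric matrix $\Theta=(\theta_{rt})$ with zero diagonal. It asks that

$$x_r\mid x_{\setminus r}\ \sim\ \mu_{r,\eta_r},\qquad \eta=\tau+\Theta x. \tag{1}$$

Let $Q_r$ be the Markov kernel that redraws $x_r$ according to (1). The *error* of a distribution $P$ on $\mathbb R^p$ at node $r$ is

$$\varepsilon_r(P)=\|P-PQ_r\|_{TV}=E_P\,\big\|P(\cdot\mid x_{\setminus r})-\mu_{r,\eta_r}\big\|_{TV}.$$

Given closed intervals $J_r\ni0$, possibly unbounded, consider the truncated model

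$$P_\tau(dx)\ \propto\ \exp\Big\{\tau^\top x+\tfrac12x^\top\Theta x\Big\}\prod_r\mathbf 1_{J_r}(x_r)\,\mu_r(dx_r). \tag{2}$$

It is exactly Markov with respect to the graph of $\Theta$. The following theorem bounds its errors one node at a time. All proofs are in the appendix.

**Theorem 1.** *Let $D=\mathrm{diag}(D_1,\dots,D_p)$ have positive entries and satisfy $\Theta\preceq D$. Suppose $0<\int_{J_r}e^{D_ry^2/2}\mu_r(dy)<\infty$ for all $r$, and put*

$$\Delta_r=\sum_{y\ \text{a finite endpoint of }J_r}\exp\{D_ry^2/2-I_r(y)\}.$$

*Then there are intercepts $\tau$ for which (2) is a probability distribution with the following properties, for every $r$.*

*(a) $\varepsilon_r(P_\tau)\le2\Delta_r$.*

*(b) The marginal law of $x_r$ is at most $e^{D_ry^2/2}\,\mu_r(dy\mid J_r)$.*

*(c) $E\exp\{g^\top(\eta-Dx)\}\le\exp\{g^\top(D-\Theta)g/2\}$ for all $g\in\mathbb R^p$.*

*(d) If $\Delta_r\le1/2$ and $I_r(y)\ge(1+\gamma)D_ry^2/2$ on $J_r$ for some $\gamma>0$, then $D_rEx_r^2$ and $E\eta_r^2/D_r$ are bounded by a constant depending only on $\gamma$.*

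Parts (b)–(d) matter because a small error alone can be uninformative. For instance, very negative intercepts freeze all counts at zero. Under the condition in (d), the variable and its linear predictor stay near their reference values.

Optimizing the endpoints leads to the *barrier* of a family. For a scalar $D>0$, let

$$H_r^\pm(D)=\sup_{\pm y\ge0}\Big\{I_r(y)-\frac{Dy^2}2\Big\}=\sup_{\pm v\ge0}\Big\{\frac{v^2}{2D}-\psi_r(v)\Big\},\qquad H_r=\min(H_r^+,H_r^-). \tag{3}$$

The two expressions agree by exchanging suprema. The barrier measures how far $\psi_r$ falls below the cumulant function of a Gaussian with variance $1/D$.

**Corollary 1.** *For any families and any $\Theta\preceq D$ as above, there are bounded intervals and intercepts such that $\varepsilon_r(P_\tau)\le5e^{-H_r(D_r)}$ for all $r$. An infinite barrier is to be replaced here by an arbitrary finite number.*

Thus the rest of the model affects the bound at node $r$ only through $D_r$. No convexity, tail or degree condition is required, and the variables may be discrete, continuous or neither.

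## 3 Manichean Graphical Models

Following Yang et al. (2014a), we call a model with two types of variables Manichean. The smallest such models already show that the barrier is the right quantity.

### 3.1 When one of the types is Gaussian

**Theorem 2.** *For each $K\ge1$ there is a constant $C_K$ with the following property. Let $\mu_1$ be any centered law, $\mu_2=N(0,1)$, $D>0$ and $0<\delta\le1$. Consider the two-node specification with $\theta_{12}^2=(1+\delta)D$ and any intercepts. Every distribution $P$ with $P(|\eta_1|\le K\sqrt D)\ge1/2$ satisfies*

$$\varepsilon_1(P)+\varepsilon_2(P)\ \ge\ \exp\{-H_1(D)-C_K/\delta\}.$$

The constant does not depend on the family, and $P$ need not be a truncated model. The condition on $\eta_1$ is the kind that Theorem 1(d) supplies through Chebyshev's inequality.

This two-node model satisfies $\Theta\preceq\mathrm{diag}\big((1+\delta)^2D,\,(1+\delta)^{-1}\big)$. Corollary 1 bounds the error at node 1 by $5\exp\{-H_1((1+\delta)^2D)\}$, both here and in every larger model with the same diagonal entry at that node. So, up to the factor $(1+\delta)^2$ in $D$ and a constant depending on $\delta$ and $K$, *no network of neighbors is worse than a single Gaussian neighbor*.

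### 3.2 Examples

**Example: Gaussian - Poisson.** Let the Poisson nodes have reference means $m_r$, and scale all statistics to unit reference variance. Then $\theta_{rt}$ plays the role of a partial correlation. Suppose $\Theta\preceq D$, where $D_r=\kappa\in(0,1)$ at Poisson nodes and $D_r<1$ at Gaussian nodes. It suffices that $\Theta\preceq\kappa I$. Edges of both signs are allowed within and between the types.

At a Poisson node, $I_r(y)=m_r(u\log u-u+1)$ with $u=1+y/\sqrt{m_r}$. Hence

$$H_r(\kappa)=m_r\,b(\kappa),\qquad b(\kappa)=\max_{u\ge1}\Big\{u\log u-u+1-\frac\kappa2(u-1)^2\Big\}>0.$$

The maximizer $u_\kappa>1$ solves $\log u=\kappa(u-1)$. Truncate each count at $u_\kappa m_r$ and leave the Gaussian nodes untruncated. Theorem 1 gives exact Gaussian conditionals and, at Poisson nodes,

$$\varepsilon_r\le2e^{-m_rb(\kappa)}.$$

Since $I_r(y)/y^2$ is decreasing, part (d) applies once $m_rb(\kappa)\ge\log2$, with $\gamma$ depending only on $\kappa$. By Theorem 2 and the continuity of $b$, the exponent $b(\kappa)$ cannot be increased over this class while keeping the bounds in (d).

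Numerically, $b(1/4)>3.9$ and $b(1/2)>0.32$. With $\kappa=1/4$ and reference means of at least 10, every error is below $3\times10^{-17}$. With $\kappa=1/2$ and reference means of at least 100, every error is below $3\times10^{-14}$. Both statements hold for any number of variables.

**Example: Gaussian - Gamma.** For a standardized gamma node of shape $k$, we have $I_r(y)=k(u-1-\log u)$ with $u=1+y/\sqrt k$. The case $k=1$ is the exponential distribution. For $\kappa<1$, the bound is optimized by truncating at $1/\kappa$ times the reference mean, and

$$H_r(\kappa)=k\Big(\frac{1-\kappa^2}{2\kappa}+\log\kappa\Big).$$

Since Theorem 1 treats nodes separately, gamma, Poisson and Gaussian nodes can be combined. Binary nodes can be included as well, with no truncation and no error.

**Example: Power-type exponents.** Suppose the two types satisfy $I_Y(y)\ge c\min(y^2,|y|^\alpha)$ and $I_Z(z)\ge c\min(z^2,|z|^\beta)$, with $\alpha,\beta\in[1,2]$ not both equal to 2. Then $(\alpha-1)(\beta-1)<1$. Suppose all edges join different types, and let $\theta$ be the operator norm of $\Theta$, with $0<\theta\le c$. Put

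$$s=(c/\theta)^{\alpha\beta/[1-(\alpha-1)(\beta-1)]},\qquad D_Y=cs^{1-2/\alpha},\qquad D_Z=cs^{1-2/\beta}.$$

Then $D_YD_Z=\theta^2$, so $\Theta\preceq D$. On $|y|\le s^{1/\alpha}$ we have $I_Y(y)\ge D_Yy^2$, and likewise for $Z$ on $|z|\le s^{1/\beta}$. Truncating to these intervals gives $\varepsilon_r\le4e^{-cs/2}$ at every node. The threshold $(\alpha-1)(\beta-1)=1$ of Yang et al. (2014a) reappears as the point where the power of $1/\theta$ becomes infinite.

## 4 The Effective Parameter Space

Fix a finite list of *types*, each a law with mean 0, variance 1 and a moment generating function that is finite near 0. We say that node $r$ has *index* $m_r$ if $\mu_r$ is the law of $m_r^{-1/2}$ times a sum of $m_r$ independent copies of a listed type. The index may be a Poisson mean, a gamma shape, a negative binomial size or a number of binomial trials. A Gaussian node has every index.

**Theorem 3.** *(a) For each $\kappa\in(0,1)$ there are $c,K,m_0>0$, depending only on $\kappa$ and the list, such that the following holds. For any $p$, any $\Theta\preceq\kappa I$ and any indices $m_r\ge m_0$, some model (2) has $\varepsilon_r\le e^{-cm_r}$ and $Ex_r^2\le K$ for all $r$.*

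*(b) Fix $K$ and a matrix $\Theta$ such that $I-\Theta$ is not positive definite. There are $c,m_0>0$ such that, for any indices $m_r\ge m_0$ and any intercepts, every $P$ with $\max_rEx_r^2\le K$ has $\max_r\varepsilon_r(P)\ge c$.*

In this regime all sign and tail restrictions give way to the single condition $I-\Theta\succ0$. The error in (a) is exponentially small, although the families generally approach the Gaussian only at rate $m_r^{-1/2}$.

The intercepts in Theorem 1 come from a maximization, so the means are controlled but not prescribed. If the spectrum of $\Theta$ is also bounded below, we can say more, with an unspecified exponent in place of the barrier.

**Theorem 4.** *For $\kappa\in(0,1)$ and $\ell>0$ there are $a,c,C,m_0>0$, depending only on $\kappa$, $\ell$ and the list, such that the following holds for every $p$. Let $-\ell I\preceq\Theta\preceq\kappa I$, $m_r\ge m_0$, $J_r=[-a\sqrt{m_r},a\sqrt{m_r}]$ and $J=\prod_rJ_r$.*

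*(a) For every $\tau$ and every $f\in L^2(P_\tau)$, we have $\mathrm{Var}(f)\le C\sum_rE\,\mathrm{Var}(f\mid x_{\setminus r})$. Equivalently, the random-scan Gibbs sampler for $P_\tau$ has spectral gap at least $1/(Cp)$.*

*(b) There is a unique $\tau$ for which all means equal their reference values, that is, $Ex=0$. For this $\tau$, $\varepsilon_r(P_\tau)\le e^{-cm_r}$ for all $r$.*

*(c) For every $\tau$ and every distribution $P$, with errors measured against $(\Theta,\tau)$,*

$$\|P-P_\tau\|_{TV}\le P(J^c)+C\Big(\sum_r\varepsilon_r(P)\Big)^{1/2}.$$

Part (a) uses the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Part (c) says that a specification with no exact joint distribution still determines an essentially unique approximate one, among distributions concentrated on $J$.

## 5 Learning Mixed Graphical Models

The estimator of Yang et al. (2014a) fits one penalized regression per node. Our error measures directly the cost of using the untruncated likelihoods in these regressions. Under $PQ_r$, the covariates $x_{\setminus r}$ have the same law as under $P$, and $x_r$ follows (1) exactly.

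**Proposition 1.** *Suppose an estimator of the neighborhood of node $r$ fails with probability at most $\pi_r$ on $n$ independent samples from $PQ_r$. On $n$ independent samples from $P$, all neighborhoods are recovered with probability at least $1-\sum_r\pi_r-n\sum_r\varepsilon_r(P)$.*

Under Theorem 3(a), with all indices at least $m$, the added failure probability is at most $npe^{-cm}$. The absence of an exact joint distribution is therefore immaterial to these regressions until $np$ is exponentially large in $m$.

Our results concern pairwise interactions and scalar sufficient statistics. Their optimality is in the worst case over graphs, and a particular graph may allow a smaller error. We do not give an efficient algorithm for the intercepts of Theorem 1.

## Appendix

### A Proof of Theorem 1 and Corollary 1

The key step is to choose intercepts under which the field acting on each node is dominated by a Gaussian one.

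**Lemma 1.** *Under the assumptions of Theorem 1, there is a $\tau$ such that $P_\tau$ is a probability distribution satisfying (c). Moreover, for each $r$ the pair $(x_r,\eta_r)$ has law $\mathbf 1_{J_r}(y)e^{yv}\mu_r(dy)\,\omega_r(dv)$, where $\omega_r$ is a measure with*

$$\int e^{yv}\omega_r(dv)\le\frac{e^{D_ry^2/2}}{\mu_r(J_r)}\qquad\text{for all }y\in\mathbb R. \tag{4}$$

*Proof.* Put $A=D-\Theta\succeq0$ and $\nu_r(dy)=\mathbf 1_{J_r}(y)e^{D_ry^2/2}\mu_r(dy)$. The product $\nu=\prod_r\nu_r$ is a finite nonzero measure. Define

$$G(h)=\int e^{-(x-h)^\top A(x-h)/2}\,\nu(dx).$$

This is a positive continuous function of $A^{1/2}h$. By dominated convergence it vanishes as $|A^{1/2}h|\to\infty$, so it has a maximizer $h$. Set $\tau=Ah$. Expanding the square shows that

$$P_\tau(dx)=G(h)^{-1}e^{-(x-h)^\top A(x-h)/2}\,\nu(dx),\qquad A(x-h)=Dx-\eta.$$

The inequality $G(h-g)\le G(h)$ is then exactly (c).

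Fix $r$, and let $x^y$ denote $x$ with coordinate $r$ set to $y$. For all real $y$ put

$$F(y)=G(h)^{-1}\int e^{-(x^y-h)^\top A(x^y-h)/2}\prod_{t\ne r}\nu_t(dx_t).$$

Since $A_{rr}=D_r>0$, the function $F$ is positive, continuous and vanishes at infinity. Let $y_0$ be a maximizer.

The integrand at $y$ equals the integrand at $0$ times $e^{y\eta_r-D_ry^2/2}$. Let $\omega_r$ be the image under $\eta_r$ of the measure integrated in $F(0)$, including the factor $G(h)^{-1}$. Then $(x_r,\eta_r)$ has the stated law, and

$$F(y)=e^{-D_ry^2/2}\int e^{yv}\omega_r(dv).$$

An everywhere finite Laplace transform is smooth and log-convex. Hence $(\log F)''\ge-D_r$. Since $(\log F)'(y_0)=0$, we get $F(y_0+y)\ge F(y_0)e^{-D_ry^2/2}$ for all $y$. With $e_r$ the $r$th unit vector, the maximality of $h$ now gives

$$1\ \ge\ \frac{G(h-y_0e_r)}{G(h)}=\int F(y_0+y)\,\nu_r(dy)\ \ge\ F(y_0)\,\mu_r(J_r).$$

Thus $F\le1/\mu_r(J_r)$ everywhere, which is (4). ∎

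We now prove the rest of the theorem, dropping the subscript $r$. Part (b) is immediate from Lemma 1. Part (a) is trivial if $\Delta>1/2$, so assume $\Delta\le1/2$. Chernoff's bound then gives $\mu(J)\ge1-\Delta\ge1/2$.

Let $M_0(v)$, $M_+(v)$ and $M_-(v)$ be the integrals of $e^{vy}\mu(dy)$ over $J$, above $J$ and below $J$. The predictor $\eta$ has law $M_0(v)\omega(dv)$. Given $\eta=v$, the distance between the truncated and the prescribed conditional is $(M_++M_-)/(M_0+M_++M_-)$, read as 1 if the numerator is infinite. Therefore

$$\varepsilon\le\int\big[\min(M_0,M_+)+\min(M_0,M_-)\big]\,d\omega.$$

If $J$ is unbounded above, then $M_+=0$. Otherwise let $w$ be its upper endpoint, and fix any $s$ with $\psi(s)<\infty$. For $v\le s$ we have $M_+(v)\le e^{(v-s)w+\psi(s)}$. For $v\ge s$ the same bound holds for $M_0(v)$. Taking the infimum over $s$ yields

$$\min(M_0(v),M_+(v))\le e^{vw-I(w)}\qquad\text{for all }v.$$

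By (4), the integral of the right side is at most $2e^{Dw^2/2-I(w)}$. The lower endpoint is symmetric, and (a) follows.

For (d), Chernoff's bound gives $\mu(y\in J,\ \sqrt D|y|>s)\le2e^{-(1+\gamma)s^2/2}$. By (b),

$$D\,Ex^2\le2\int_JDy^2e^{Dy^2/2}\mu(dy)\le4\int_0^\infty(2s+s^3)e^{-\gamma s^2/2}\,ds=\frac8\gamma+\frac8{\gamma^2}.$$

Expanding (c) to second order at $g=0$ gives $E(\eta-Dx)^2\le D$. Together these bound $E\eta^2/D$. ∎

For Corollary 1, if $H_r(D_r)\ge\log5$, choose finite endpoints at which $I_r(y)-D_ry^2/2\ge H_r(D_r)-\log(5/4)$. Then $\Delta_r\le\frac52e^{-H_r(D_r)}\le\frac12$, so $\mu_r(J_r)>0$ and (a) gives the claim. At any other node the claim is trivial, and we take any bounded interval of positive mass containing 0. ∎

### B Proof of Theorem 2

Throughout, $C$ denotes constants depending only on $K$. Let $\varepsilon=\varepsilon_1(P)+\varepsilon_2(P)$ and $H=H_1(D)\ge0$. By reflection we may assume $H=H_1^+(D)<\infty$. We may also assume that $\varepsilon$ is smaller than a constant depending on $K$, since otherwise the claim holds for large $C_K$.

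Rescale to $x=|\theta_{12}|x_1$ and $u=\eta_1/|\theta_{12}|$. Write $\psi$ and $\mu_u$ for the cumulant function and the members of the family of $x$. Then $Q_1$ draws $x$ from $\mu_u$. The kernel $Q_2$ sets $u=t+x+N$, where $N$ is standard normal and $t$ is a constant determined by the intercepts. By (3),

$$\psi(v)\ge(1+\delta)v^2/2-H\qquad(v\ge0). \tag{5}$$

Let $P'=PQ_2$. Markov kernels contract total variation, so $\varepsilon_1(P')\le\varepsilon_1(P)+2\varepsilon_2(P)\le2\varepsilon$. Put $z=t+x$. Under $P'$, the variable $u$ has density

$$\rho(u)=(2\pi)^{-1/2}e^{\Lambda(u)-u^2/2},\qquad\Lambda(u)=\log Ee^{uz-z^2/2},$$

and $\Lambda$ is convex. Since $P'(|u|\le K)\ge1/4$, we have $P'(|z|\le K+2)\ge1/5$. Hence

$$-C(1+|u|)\le\Lambda(u)\le u^2/2. \tag{6}$$

Call $u$ *good* if the law of $x$ given $u$ under $P'$ is at total variation distance less than $1/2$ from $\mu_u$. At a good point $\psi(u)<\infty$. By Markov's inequality,

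$$\int_{u\text{ not good}}\rho(u)\,du\le4\varepsilon. \tag{7}$$

If two laws $\lambda,\lambda'$ are within distance $1/2$, Cauchy–Schwarz applied to their common part gives $\int e^{\pm x}d\lambda\int e^{\mp x}d\lambda'\ge1/4$. At every good $u$, for either choice of signs, we therefore have

$$\big[\Lambda(u\pm1)-\Lambda(u)\mp t\big]+\big[\psi(u\mp1)-\psi(u)\big]\ge-\log4. \tag{8}$$

By (6), (7) and the smallness of $\varepsilon$, there is a good $u\in[-2,-1]$. There $\psi(u+1)\le\psi(u)$, because $\psi$ is convex with its minimum at 0. The lower signs in (8), together with (6), give $t\ge-C$.

If $j\ge1$ and $[j,j+1]$ contains a good point, the upper signs in (8) and the convexity of $\Lambda$ and $\psi$ give

$$\Lambda(j+2)-\Lambda(j+1)\ge\psi(j)-\psi(j-1)-C.$$

Let $n\le\infty$ be the least positive integer such that $[n,n+1]$ contains no good point. Sum the last inequality over $1\le j\le i-2$ and use (5) and (6). For all integers $1\le i\le n$ we obtain

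$$\Lambda(i)\ge(1+\delta)i^2/2-H-Ci,$$

where the cases $i=1,2$ follow directly from (6). Since $\Lambda(i)\le i^2/2$, it follows that $n$ is finite.

On $[0,\infty)$ the slope of $\Lambda$ is at least $\Lambda(0)-\Lambda(-1)\ge-C$. So for $u\in[n,n+1]$,

$$\log\rho(u)\ge\delta n^2/2-Cn-H\ge-H-C^2/(2\delta).$$

No point of this interval is good, and (7) completes the proof. ∎

### C Proof of Theorem 3

If a type has functions $\psi$ and $I$, then at index $m$ they become $m\psi(v/\sqrt m)$ and $mI(y/\sqrt m)$.

(a) Choose $\gamma>0$ with $(1+\gamma)\kappa<1$. Every type has $I(y)=y^2/2+O(|y|^3)$ near 0. So there is an $a>0$ such that $I(y)\ge(1+\gamma)\kappa y^2/2$ on $[-a,a]$ for all listed types. Apply Theorem 1(a) and (d) with $D_r=\kappa$ and $J_r=[-a\sqrt{m_r},a\sqrt{m_r}]$, for which $\Delta_r\le2e^{-\gamma\kappa a^2m_r/2}$.

(b) Suppose the claim fails. Then there is a sequence of intercepts and distributions with bounded second moments, along which all indices tend to infinity and all errors tend to zero. Pass to a subsequence on which the distributions converge weakly to some $P_\infty$. By convergence of moment generating functions, $\mu_{r,v}\Rightarrow N(v,1)$, locally uniformly in $v$.

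The intercepts are bounded. Otherwise, along a subsequence, some $\eta_r$ tends to $+\infty$ or to $-\infty$ in probability. The laws $\mu_{r,v}$ increase stochastically on the natural parameter interval and put no mass on $\mathbb R$ outside it. Hence $PQ_r(|x_r|\le L)\to0$ for every $L$, which contradicts tightness and $\varepsilon_r\to0$.

We may thus assume that the intercepts converge to some $\tau$. Then $P_\infty$ is invariant under each update $x_r\sim N(\tau_r+(\Theta x)_r,1)$. Applying all $p$ updates shows that $P_\infty$ has a Lebesgue density. Invariance under update $r$ says that the ratio of this density to $\exp\{\tau^\top x-x^\top(I-\Theta)x/2\}$ does not depend on $x_r$, almost everywhere. The ratio is therefore constant. So this exponential is integrable, which forces $I-\Theta\succ0$, a contradiction. ∎

### D Proof of Theorem 4

We use three standard facts.

- If a density $e^{-V}$ on a convex set has $\nabla^2V\succeq cI$ with $c>0$, then $\mathrm{Var}(g)\le c^{-1}E|\nabla g|^2$ (Brascamp and Lieb, 1976).
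- For independent coordinates, $\mathrm{Var}(f)\le\sum_rE\,\mathrm{Var}(f\mid x_{\setminus r})$. This is the Efron–Stein inequality (Boucheron et al., 2013).
- The mean map of a full-dimensional natural exponential family with compact support is a bijection onto the interior of the convex hull of the support (Barndorff-Nielsen, 1978).

Choose $\sigma^2\in(1,1/\kappa)$. Take $a>0$ so small that, for each type, every mean in $[-a,a]$ is attained at an interior natural parameter, with variance at most $\sigma^2$.

**Lemma 2.** *There are $\bar v<1/(\kappa+\ell)$ and $m_0$ such that, for $m_r\ge m_0$ and every $t\in\mathbb R$, the law proportional to $\mathbf 1_{J_r}(x)e^{tx-\ell x^2/2}\mu_r(dx)$ has variance at most $\bar v$.*

*Proof.* Fix a type and any sequence of pairs $(m,t)$ with $m\to\infty$, and drop the subscript $r$. It suffices to show that, along a subsequence, the variance has upper limit at most $1/(\sigma^{-2}+\ell)$.

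For $y\in J$, let $v(y)$ be the natural parameter with mean $y$. The map $y\mapsto v(y)+\ell y$ is continuous and increasing. So we can write $t=v(y)+\ell y+s$, where either $s=0$, or $y$ is an endpoint of $J$ and $s$ has the sign of $y$. The law of $w=x-y$ is then its law under $\mu_{v(y)}$, reweighted by $\mathbf 1_{J-y}(w)e^{sw-\ell w^2/2}$.

Pass to a subsequence on which $s$ converges in $[-\infty,\infty]$ and $J-y$ converges to a line or a half-line. By the central limit theorem for triangular arrays, we may also assume that the unweighted law of $w$ converges to $N(0,\sigma_0^2)$ with $0<\sigma_0\le\sigma$.

If the limit of $s$ is finite, the weights times $1$, $w$ and $w^2$ are uniformly bounded. The variance then converges to that of a normal law with variance $1/(\sigma_0^{-2}+\ell)$ conditioned on an interval. By the Brascamp–Lieb inequality, this is at most $1/(\sigma^{-2}+\ell)$.

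If $s\to+\infty$, then $w\le0$, and $Ew^2$ is decreasing in $s$. Its upper limit is therefore at most the limit obtained with any fixed $s_0$ in place of $s$. That limit tends to 0 as $s_0\to\infty$. The case $s\to-\infty$ is symmetric. ∎

(a) Put $M=\Theta+\ell I$, so that $0\preceq M\preceq(\kappa+\ell)I$, and put $q=\bar v(\kappa+\ell)<1$. Draw $x\sim P_\tau$ and set $\zeta=M^{1/2}x+N$, with $N$ an independent standard normal vector. Given $\zeta$, the coordinates of $x$ are independent, with laws as in Lemma 2. The negative log-density of $\zeta$ therefore has Hessian

$$I-M^{1/2}\,\mathrm{Cov}(x\mid\zeta)\,M^{1/2}\succeq(1-q)I.$$

It suffices to treat bounded $f$. The function $g(\zeta)=E[f\mid\zeta]$ has gradient $M^{1/2}\mathrm{Cov}(x,f\mid\zeta)$, so $|\nabla g|^2\le q\,\mathrm{Var}(f\mid\zeta)$ by Cauchy–Schwarz. The Brascamp–Lieb and Efron–Stein inequalities give

$$\mathrm{Var}(f)=E\,\mathrm{Var}(f\mid\zeta)+\mathrm{Var}(g)\le\frac{E\,\mathrm{Var}(f\mid\zeta)}{1-q}\le\frac1{1-q}\sum_rE\,\mathrm{Var}(f\mid x_{\setminus r},\zeta). \tag{9}$$

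Removing $\zeta$ from the last conditioning can only increase the right side. This proves (a).

(b) For large $m_0$, each $\mu_r$ gives mass to both sides of 0 within $J_r$. So there is a unique $\tau$ with $Ex=0$. Applied to linear $f$, the first inequality in (9) shows that $\mathrm{Cov}(x)\preceq\frac{\bar v}{1-q}I$ for *all* intercepts. This covariance is the Hessian of the log-partition function. Hence at our $\tau$,

$$Ee^{g^\top x}\le\exp\{\bar v|g|^2/(2(1-q))\}\qquad\text{for all }g.$$

The rows of $\Theta$ have norm at most $\max(\kappa,\ell)$. So $x_r$ and $\eta_r-\tau_r$ are sub-Gaussian with uniform constants, and there is a uniform $L$ such that both lie in $[-L,L]$ with probability at least $3/4$.

The truncated conditional increases stochastically in $\eta_r$. At $\eta_r=L+2$ it gives $\{x_r\le L\}$ probability less than $1/2$ once $m_0$ is large, since it converges to $N(L+2,1)$. Hence $\tau_r\le2L+2$, and by symmetry $|\tau_r|\le2L+2$.

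By Cauchy–Schwarz and $\psi_r\ge0$, we have $\mu_{r,v}(J_r^c)^2\le e^{\psi_r(2v)}\mu_r(J_r^c)$. Chernoff's bound shows that this is exponentially small in $m_r$, uniformly over $|v|\le a'\sqrt{m_r}$, for a small enough constant $a'>0$. The probability that $|\eta_r|>a'\sqrt{m_r}$ is also exponentially small. Since $\varepsilon_r(P_\tau)=E\,\mu_{r,\eta_r}(J_r^c)$, part (b) follows.

(c) Put $\varepsilon=\sum_r\varepsilon_r(P)$, which we may assume is at most 1. Let $\bar Q_r$ be the Gibbs update of $P_\tau$ at node $r$. Let $R$ and $R_r$ be the restrictions of $P$ and $PQ_r$ to $J$. Then $\|R-R_r\|_1\le2\varepsilon_r(P)$ and $R_r\bar Q_r=R_r$, so $\|R-R\bar Q_r\|_1\le4\varepsilon_r(P)$.

By telescoping, $\|R-R\bar Q_1\cdots\bar Q_p\|_1\le4\varepsilon$. The measure $R\bar Q_1\cdots\bar Q_p$ is absolutely continuous with respect to $P_\tau$. Hence the singular part of $R$ has mass at most $4\varepsilon$.

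Let $f$ and $f_r$ be the densities of the absolutely continuous parts of $R$ and $R_r$. Then $f_r$ depends only on $x_{\setminus r}$. With expectations under $P_\tau$,

$$E\,\mathrm{Var}(\sqrt f\mid x_{\setminus r})\le E(\sqrt f-\sqrt{f_r})^2\le E|f-f_r|\le2\varepsilon_r(P).$$

By (a), $\mathrm{Var}(\sqrt f)\le2C\varepsilon$. Put $k=(E\sqrt f)^2$. Cauchy–Schwarz gives $E|f-k|\le2\sqrt{2C\varepsilon}$, and so

$$\|P-kP_\tau\|_1\le P(J^c)+4\varepsilon+2\sqrt{2C\varepsilon}.$$

Comparing total masses shows that $|1-k|$ obeys the same bound. Therefore so does $\|P-P_\tau\|_{TV}=\frac12\|P-P_\tau\|_1$. Enlarging $C$ proves (c). ∎

### E Proof of Proposition 1

The laws of $n$ independent samples from $P$ and from $PQ_r$ are within total variation distance $n\varepsilon_r(P)$. So the estimator at node $r$ fails under $P$ with probability at most $\pi_r+n\varepsilon_r(P)$. A union bound over $r$ completes the proof. ∎
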